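# How Far Can the Kalman Filter Sandwich Be Tightened?

Claude

*Autonomous unpublished manuscript*

## Abstract

The error covariance of the steady-state Wasserstein distributionally robust Kalman filter is known to lie between those of two classical Kalman filters. For identity nominal covariances, process-noise radius $\theta$ and measurement-noise radius at most $\theta$, the two sides differ by a factor of at most $\kappa=(1+\theta)^2$. We ask how much this sandwich can be tightened by designing $k$ further Kalman filters, in the worst case over plants of all dimensions. We consider deterministic methods that choose noise covariances adaptively from a preset compact set and see the plant only through each filter's error covariance and noise sensitivity, reported to a preset, arbitrarily small tolerance.

Let $\tau=\tanh(k\log(1+2/\theta))$. No such method guarantees a matrix sandwich with ratio below $\kappa(1-\sqrt\tau)^3$. The known sandwich is therefore asymptotically optimal for $k=o(\theta)$, and a bounded ratio needs $\Omega(\theta\log\theta)$ filters. For bracketing only the minimax mean-square error, we prove the lower bound $\tau^{-2}$ and match it up to an absolute constant with an explicit method, so the optimal ratio is $\Theta(1+\theta^2/k^2)$. The bound $\tau^{-2}$ is exact for $k=1$. When only the process noise is ambiguous, it is asymptotically exact for every fixed $k$ as $\theta\to\infty$.

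## 1 Introduction

When the noise covariances are known, a steady-state Kalman filter (KF) is designed by solving one Riccati equation. When they are uncertain, distributionally robust estimation replaces them by an ambiguity set and minimizes the worst-case mean-square error (MSE). For Wasserstein balls around Gaussian laws, this leads to convex programs over covariance matrices [2]–[4].

Jang, Hakobyan and Yang [1] place one ball on the process noise and another on the measurement noise. They obtain a steady-state distributionally robust Kalman filter (DRKF) from a stationary semidefinite program (SDP). They also show that its error covariance lies between those of two classical KFs [1, Thm. 2, Cor. 4]. This *sandwich* requires no SDP, but its width can grow quadratically with the radius. One may hope that a few more KFs, chosen adaptively, would close the gap.

The same question underlies the algorithms proposed as alternatives to SDP solvers. Frank–Wolfe methods [2]–[4] and iterated best response [5] repeatedly solve a classical estimation or control problem and update the noise covariance from its sensitivity. Recent Frank–Wolfe variants appear in [6], [7]. Sublinear rates are known [2], [4], as is a linear rate for static estimation [3]. We know of no lower bound for such schemes in robust filtering. General oracle bounds [8] do not apply directly, because the objective must be the Kalman error of an actual plant.

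This paper studies deterministic methods that access the plant through $k$ KF designs of arbitrarily fine, preset accuracy (Definition 1). The lower bounds are worst-case over dimensions and use the normalization stated in the abstract.

- **The matrix sandwich resists improvement.** With $k=o(\theta)$ designs, the ratio $\kappa$ of [1] cannot be reduced by any constant factor. A bounded ratio needs $\Omega(\theta\log\theta)$ designs.

- **A closed-form lower bound for the MSE.** No method can guarantee to bracket the optimal value within a factor smaller than $\coth^2(k\log(1+2/\theta))$. On the hard plant, all $k$ KFs are suboptimal by essentially this factor.

- **A matching method.** For any observable plant and positive definite nominal covariances, $k$ designs yield a constant-gain filter certified to be within a factor $(\rho/k+1+\sqrt2)^2$ of optimal. Here $\rho$ is the radius relative to the nominal noise level. The method solves no SDP, and its guarantee does not depend on the dimension or the plant.

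- **Sharp constants.** The MSE lower bound is attained for $k=1$. With ambiguity only in the process noise, the optimal ratio is $(1+o(1))\theta^2/(4k^2)$ for each fixed $k$ as $\theta\to\infty$.

The lower bounds use the resisting-oracle idea of Nemirovski and Yudin [8], and their rate is the Chebyshev rate familiar from linear equations [9]. The new ingredient is a filtering problem that reveals only one cell of a ladder per KF design. The upper bound is inspired by width reduction for electrical flows and $\ell_\infty$ regression [10], [11], where the weights are diagonal. In particular, Lemma 4 is a matrix counterpart of [11, Lemma 4.3].

Section 2 defines the problem, Section 3 gives the lower bounds, and Section 4 gives the matching method. All proofs are in the appendices.

## 2 Problem Setup

**Notation.** We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $\langle X,Y\rangle=\operatorname{Tr}[X^\top Y]$ and $\|H\|_\Sigma^2=\operatorname{Tr}[H\Sigma H^\top]$. The support function of a set $\mathcal D$ is $\sigma_{\mathcal D}(X)=\max_{D\in\mathcal D}\langle X,D\rangle$. Subscripts $w$ and $v$ denote the process and measurement blocks of a block-diagonal matrix.

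### 2.1 The Steady-State DRKF

Consider the plant
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$ and $(A,C)$ observable. The noises are independent, zero-mean, white and Gaussian, with covariance $\Sigma=\operatorname{blkdiag}(W,V)\succ0$.

A gain $K$ is *stabilizing* if $F=(I-KC)A$ is Schur. The filter error then obeys $e_t=Fe_{t-1}+(I-KC)w_{t-1}-Kv_t$. Its steady-state MSE is $\langle\Gamma_K,\Sigma\rangle$, where
$$\Gamma_K=\operatorname{blkdiag}\big((I-KC)^\top\Lambda_K(I-KC),\;K^\top\Lambda_KK\big),\qquad \Lambda_K=I+F^\top\Lambda_KF .$$

Let $K(\Sigma)$ and $P(\Sigma)$ be the steady-state Kalman gain and posterior covariance. The map $P$ is monotone and positively homogeneous. Put $f(\Sigma)=\operatorname{Tr}P(\Sigma)$ and $\Gamma(\Sigma)=\Gamma_{K(\Sigma)}$. The *sensitivity* $\Gamma(\Sigma)$ is the gradient of $f$.

Fix a nominal covariance $\hat\Sigma=\operatorname{blkdiag}(\hat W,\hat V)\succ0$ and radii $\theta_w,\theta_v$. With $\mathcal B$ the Bures–Wasserstein distance, define the compact convex set
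$$\mathcal U=\big\{\Sigma:\ \mathcal B(W,\hat W)\le\theta_w,\ \ \mathcal B(V,\hat V)\le\theta_v,\ \ W\succeq\lambda_{\min}(\hat W)I,\ \ V\succeq\lambda_{\min}(\hat V)I\big\}.$$
The stationary program of [1, Sect. 3.2] is
$$J^*=\max_{\Sigma\in\mathcal U}f(\Sigma),\tag{1}$$
and the DRKF is the KF for a maximizer $\Sigma^*$. The worst-case MSE of a stabilizing gain is $R(K)=\sigma_{\mathcal U}(\Gamma_K)\ge J^*$. We work only with (1) and do not use the stage-wise recursion of [1].

The lower bounds already hold in the following normalized setting.

**Assumption 1.** $\hat\Sigma=I$, $\theta_w=\theta>0$ and $0\le\theta_v\le\theta$.

In this setting, write
$$\kappa=(1+\theta)^2,\qquad \tau=\tanh\big(k\log(1+2/\theta)\big).$$
Every $\Sigma\in\mathcal U$ satisfies $I\preceq\Sigma\preceq\kappa I$. This gives the sandwich of [1] in the form
$$P(I)\preceq P(\Sigma^*)\preceq P(\kappa I)=\kappa P(I).\tag{2}$$

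### 2.2 Kalman Methods

**Definition 1.** A *$k$-call Kalman method* is a deterministic procedure that knows the dimensions, nominal covariances and radii, but not $(A,C)$. From these data it fixes a tolerance $\delta>0$ and a compact set $\mathcal T$ of positive definite noise covariances. It then makes $k$ adaptive calls. In each call it submits some $\Sigma\in\mathcal T$ and receives a *report* $(\tilde P,\tilde\Gamma)$ satisfying
$$\|\tilde P-P(\Sigma)\|\le\delta\|P(\Sigma)\|,\qquad \|\tilde\Gamma-\Gamma(\Sigma)\|\le\delta\|\Gamma(\Sigma)_w\|.\tag{3}$$

A call corresponds to one Riccati equation and one Lyapunov equation. Computation between calls is unrestricted, and $\mathcal T$ may be much larger than $\mathcal U$. Applied to (1) with gradients of fixed accuracy, Frank–Wolfe, projected gradient and best-response iterations are all Kalman methods.

We consider two kinds of output. Each must be correct for every observable plant and all reports satisfying (3).

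**Definition 2.**

- A *matrix sandwich* is a pair $\underline\Sigma,\overline\Sigma\in\mathcal T$ with $P(\underline\Sigma)\preceq P(\Sigma^*)\preceq P(\overline\Sigma)$ for some maximizer $\Sigma^*$. Its *width* is the least $\beta$ with $P(\overline\Sigma)\preceq\beta P(\underline\Sigma)$.
- A *scalar sandwich* is a pair of numbers with $0<\underline J\le J^*\le\overline J$. Its width is $\overline J/\underline J$.

Under Assumption 1, let $\omega_k^{\rm mat}$ and $\omega_k$ be the optimal matrix and scalar widths. Each is the infimum over $k$-call methods of the supremum over dimensions, plants and reports. The sandwich (2) uses no calls, so $\omega_k^{\rm mat}\le\kappa$.

## 3 Lower Bounds

Assumption 1 is in force throughout this section, and $k\ge1$.

### 3.1 The Ladder Construction

Fix integers $L,N$ and a weight $\gamma\ge0$. A *frame* is an orthonormal family of vectors $d$, $p_j$, $q_{j,l}$ in $\mathbb R^N$, with $1\le j\le k$ and $1\le l\le L$. The vectors with index $j$ form *cell* $j$. Given white Gaussian noise $u_t\in\mathbb R^N$ with covariance $S\succ0$, define
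$$\xi_j(t)=p_j^\top u_t,\qquad \eta_j(t)=\frac1{\sqrt L}\sum_{l=1}^Lq_{j,l}^\top u_{t-l},\qquad \alpha_j=\frac{\xi_j+\eta_j}{\sqrt2},\qquad \beta_j=\frac{\xi_j-\eta_j}{\sqrt2}.$$
Under the nominal noise, $\xi_j$ and $\eta_j$ have the same law. The adversary can multiply the standard deviation of $\xi_j$ by $1+\theta$, but that of $\eta_j$ by at most $1+\theta/\sqrt L$.

The task is to estimate $z(t)=(\alpha_1(t),\sqrt\gamma\,d^\top u_t)$ causally from the sensors
$$s_j=\beta_j+\alpha_{j+1}\quad(1\le j<k),\qquad s_k=\beta_k .$$
The *shorted ladder* has all $k$ sensors. The *open ladder* lacks $s_k$.

For either ladder, write the optimal error as $\sum_{l\ge0}H_lu_{t-l}$. Let $P^0(S)$ be its $2\times2$ covariance, and let $\Gamma^0(S)=\sum_lH_l^\top H_l$. With $\chi(c)=\log(1+2/c)$, define
$$\varphi_{\rm s}(c)=(1+c)\tanh(k\chi(c)),\qquad \varphi_{\rm o}(c)=(1+c)\coth(k\chi(c)),$$
both extended by the value $1$ at $c=0$.

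We identify $\mathbb R^N$ with the first $N$ state coordinates, so that $S$ is the leading block of $W$. The first lemma describes how the adversary divides its budget between the two components of $z$.

**Lemma 1.** Let $\varphi$ be $\varphi_{\rm s}$ or $\varphi_{\rm o}$ according to the ladder. For $\Sigma\in\mathcal U$, put $a=\|(W^{1/2}-I)d\|$ and $c=\sqrt{\theta^2-a^2}$. Then
$$P^0_{11}(S)\le(1+\theta/\sqrt L)^2\varphi(c),\qquad P^0_{22}(S)\le\gamma(1+a)^2 .$$
Conversely, for all $a,c\ge0$ with $a^2+c^2=\theta^2$, some $\Sigma\in\mathcal U$ has $P^0_{11}(S)=\varphi(c)$ and $P^0_{22}(S)=\gamma(1+a)^2$.

The last sensor can thus change the robust value greatly. Nevertheless, it can be hidden from $k$ successive KFs.

**Lemma 2.** Let $N=(k^2+k+2)(L+1)$, and let $S_1,\dots,S_k\succ0$ be revealed one at a time. One can choose $d$ at the start, and cell $i$ just after $S_i$ is revealed, so that under $S_i$ the optimal filter of either ladder uses only $s_1,\dots,s_{i-1}$. In particular, $P^0(S_i)$ and $\Gamma^0(S_i)$ are the same for both ladders and do not depend on later cells.

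In (1), noise enters every state and every state contributes to the MSE. A scaling argument fits the ladders into that format.

**Lemma 3.** Fix $k,L,N,\gamma$. For every frame, either ladder and every $M\ge1$, there is an observable plant with $A$ Schur, $n_y=k$ and $n_x=N+(L+2)(k+2)$, such that
$$M^{-4}P(\Sigma)\to P^0(S),\qquad M^{-4}\Gamma(\Sigma)\to\Gamma^0(S)\qquad(M\to\infty).$$
The limits are padded with zeros in fixed positions. The convergence is uniform over frames and over $\Sigma$ in any prescribed compact set of positive definite covariances.

Appendices A.1–A.3 prove these lemmas.

### 3.2 Limits on the Width

**Theorem 1 (Scalar sandwich).** Under Assumption 1,
$$\omega_k\ge\tau^{-2}=\coth^2\big(k\log(1+2/\theta)\big).$$
More precisely, fix $\varepsilon\in(0,1)$ and a $k$-call Kalman method. There are an observable plant with $A$ Schur and $n_x=O(k^2(1+\theta^2/\varepsilon^2))$, and reports satisfying (3), for which:

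(i) any scalar sandwich returned by the method has width at least $(1-\varepsilon)\tau^{-2}$;

(ii) every submitted covariance $\Sigma_i$ satisfies $R(K(\Sigma_i))\ge(1-\varepsilon)\tau^{-2}J^*$.

For example, at $\theta=100$ no method with ten calls guarantees a factor of $26$.

A matrix sandwich must also account for where the adversary spends its budget. For a suitable $\gamma$ and $k\ll\theta$, almost all of the budget goes to the direction $d$ in the shorted ladder, and almost none does in the open ladder. This gives a much stronger obstruction.

**Theorem 2 (Matrix sandwich).** Under Assumption 1,
$$\kappa(1-\sqrt\tau)^3\le\omega_k^{\rm mat}\le\kappa .$$

Appendices A.4 and A.5 prove the two theorems. The elementary bounds $\tau\le2k/\theta$, $\;1-\sqrt\tau\ge\frac12e^{-4k/\theta}$ and $\tau^{-2}\ge1+4e^{-4k/\theta}$ turn them into bounds on the number of calls.

**Corollary 1.** Under Assumption 1:

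(i) if $\theta\to\infty$ and $k=o(\theta)$, then $\omega_k^{\rm mat}=(1-o(1))\kappa$;

(ii) guaranteeing matrix width $\beta$ requires $k\ge\frac\theta{12}\log\frac{\kappa}{8\beta}$;

(iii) guaranteeing scalar width $1+\varepsilon$ requires $k\ge\frac\theta4\log\frac4\varepsilon$.

**Remark 1 (Scope).** These bounds do not restrict algorithms that read $(A,C)$ directly, such as interior-point methods. We do not prove them for randomized methods or exact reports. The scale $M$ of the hard plants depends on $\delta$ and $\mathcal T$, but their dimension does not. The variance that forces the width in Theorem 2 is not lost in the tolerance: its share of $J^*$ is bounded below in terms of $\theta$ and $k$ alone.

## 4 An Order-Optimal Method

We now allow any $\hat\Sigma\succ0$ and any radii that are not both zero. Define the relative radius $\rho$ by
$$\rho^2=\frac{\theta_w^2}{\lambda_{\min}(\hat W)}+\frac{\theta_v^2}{\lambda_{\min}(\hat V)} .$$

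### 4.1 Capped Covariance Inflation

The method rests on two facts. First, a noise increment that is bounded relative to the current covariance retains a fixed share of its first-order effect.

**Lemma 4.** If $D$ is block diagonal and $0\preceq D\preceq b\Sigma$ with $b>0$, then
$$f(\Sigma+D)\ge f(\Sigma)+\frac{\langle\Gamma(\Sigma),D\rangle}{1+b}.$$

Second, several filters can be merged without increasing the filter order. This is the convexity behind the usual change of variables in observer LMIs [12].

**Lemma 5.** Let $K_1,\dots,K_k$ be stabilizing, and let $\mu_j\ge0$ sum to one. Then
$$\bar K=\Big(\sum_j\mu_j\Lambda_{K_j}\Big)^{-1}\sum_j\mu_j\Lambda_{K_j}K_j\tag{4}$$
is stabilizing, and $\Gamma_{\bar K}\preceq\sum_j\mu_j\Gamma_{K_j}$.

Let $\mathcal D$ be a compact convex set of block-diagonal positive semidefinite matrices that contains $0$, and let $b>0$.

> **Algorithm 1 (Capped inflation)**
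>
> 1. Set $\Sigma_1=\hat\Sigma$.
> 2. For $j=1,\dots,k$:
>    - design the KF for $\Sigma_j$ and obtain $\Gamma_j=\Gamma(\Sigma_j)$;
>    - choose $D_j$ to maximize $\langle\Gamma_j,D\rangle$ subject to $kD\in\mathcal D$ and $D\preceq b\Sigma_j$;
>    - set $g_j=\langle\Gamma_j,D_j\rangle$ and $\Sigma_{j+1}=\Sigma_j+D_j$.
> 3. Choose weights $\mu_j\propto1/g_j$ summing to one. If some $g_j=0$, put all weight on that index.
> 4. Set $G=\sum_jg_j$, $\ \bar\Gamma=\sum_j\mu_j\Gamma_j$ and $\overline J=\sigma_{\mathcal U}(\bar\Gamma)$. Merge the $k$ gains by (4).

**Theorem 3.** For every observable plant, Algorithm 1 gives $J^*\le R(\bar K)\le\overline J$. Moreover:

(i) Let $\mathcal D=\{D\succeq0:\operatorname{Tr}D_w\le\theta_w^2,\ \operatorname{Tr}D_v\le\theta_v^2\}$ and $b=\sqrt2\rho/k$. Then $\underline J=\max\{G/(1+b),\langle\bar\Gamma,\hat\Sigma\rangle\}$ satisfies $\underline J\le J^*$ and
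$$\overline J\le(\rho/k+1+\sqrt2)^2\,\underline J .$$

(ii) Let $0<b\le1$, $\ \mathcal D=\{t\Sigma:0\le t\le1/b,\ \Sigma\in\mathcal U\}$ and $k\ge3\rho b^{-2}+4b^{-3}$. Then $\underline J=bG/(1+b)^2$ satisfies $\underline J\le J^*$ and $\overline J\le(1+b)^3\underline J$.

With inexact reports (3), these widths are achieved up to a factor that tends to one as $\delta\to0$, uniformly over plants of the given dimensions.

Appendix B contains the proofs.

**Remark 2 (Cost of a step).** In case (i), each block of $D_j$ has the form $b\Sigma^{1/2}\Pi\Sigma^{1/2}$. Here $\Pi$ is the projector onto the positive eigenspace of $\Sigma^{1/2}(\Gamma-\nu I)\Sigma^{1/2}$, plus a fraction of the projector onto its kernel, and $\nu\ge0$ is the multiplier of the trace budget. A step therefore needs only eigendecompositions and scalar searches. In case (ii), the step is an SDP that does not involve the plant. That case serves to bound the number of calls.

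### 4.2 Optimality

Under Assumption 1 we have $\rho\le\sqrt2\theta$ and $\tau\le\min\{1,2k/\theta\}$. Theorems 1 and 3 thus determine the scalar width up to an absolute constant.

**Corollary 2.** Under Assumption 1, for all $k\ge1$,
$$\tau^{-2}\le\omega_k\le28\,\tau^{-2},\qquad \omega_k=\Theta(1+\theta^2/k^2).$$
For each fixed $\varepsilon>0$, the number of calls needed for scalar width $1+\varepsilon$ is $\Theta(\theta)$ as $\theta\to\infty$.

The constant in Theorem 1 cannot be increased.

**Theorem 4 (Sharp constants).** Under Assumption 1:

(i) $\omega_1=(\kappa+1)^2/(4\kappa)$, which is the value of $\tau^{-2}$ at $k=1$;

(ii) if $\theta_v=0$, then $\lim_{\theta\to\infty}\omega_k/\theta^2=1/(4k^2)$ for every fixed $k$.

Appendix B.4 gives the proof.

## 5 Conclusions

Among deterministic finite-accuracy Kalman methods, and in the worst case over dimensions, the matrix sandwich of [1] cannot be improved by a constant factor with $o(\theta)$ further filters. The optimal MSE is easier to bracket. Its best width is $\Theta(1+\theta^2/k^2)$, and capped covariance inflation attains this order.

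We have no upper bound matching the $\Omega(\theta\log\theta)$ calls needed for a bounded matrix width. For scalar width $1+\varepsilon$, our lower bound is logarithmic in $1/\varepsilon$ while our upper bound is polynomial. Randomized methods also remain to be analyzed.

## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

*A static model.* Suppose all $\xi_j,\eta_j$ are independent, with $\operatorname{Var}\eta_j=1$ and $\operatorname{Var}\xi_j=r^2$, where $r=1+c$. Then $\alpha_j$ and $\beta_j$ each have variance $v=(r^2+1)/2$, and their covariance is $(r^2-1)/2$.

Let $m_j$ be the minimum MSE of $\alpha_j$ given the available sensors of index at least $j$. Given the later sensors, $s_j$ measures $\beta_j$ with independent noise of variance $m_{j+1}$. Hence
$$m_j=v-\frac{(r^2-1)^2/4}{v+m_{j+1}}=\frac{r^2+vm_{j+1}}{v+m_{j+1}},$$
with $m_{k+1}=0$ for the shorted ladder and $m_{k+1}=\infty$ for the open one. Since $r/v=\tanh\chi(c)$, the numbers $t_j=m_j/r$ satisfy
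$$t_j=\frac{t_{j+1}+\tanh\chi(c)}{1+t_{j+1}\tanh\chi(c)} .$$
This is the impedance recursion of a transmission line. The addition formulas for $\tanh$ and $\coth$ give $m_1=\varphi(c)$.

The errors of static linear estimators have the form $h^\top\xi+g^\top\eta$, where $(h,g)$ ranges over an affine set that does not depend on $c$. Therefore
$$\varphi(c)=\min_{(h,g)}\big[(1+c)^2\|h\|^2+\|g\|^2\big].\tag{5}$$
Fix a minimizer $(h,g)$. Write $\sum_jh_jp_j=\|h\|p$, with $p$ a unit vector in the span of the $p_j$.

*Upper bounds.* Put $\Delta=W^{1/2}-I$, so that $\|\Delta\|_F=\mathcal B(W,I)\le\theta$. Since $p\perp d$, we have $\|\Delta p\|\le c$. Thus $\operatorname{Var}(h^\top\xi)\le(1+c)^2\|h\|^2$.

The $L$ vectors $\sum_jg_jq_{j,l}$ are orthogonal and have norm $\|g\|$. Thus $\operatorname{Var}(g^\top\eta)\le\|g\|^2(\sqrt L+\theta)^2/L$. The variables $\xi(t)$ and $\eta(t)$ involve different times and are uncorrelated. Adding the two variances bounds $P^0_{11}$. Also $P^0_{22}\le\gamma d^\top Wd\le\gamma(1+a)^2$.

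*Attainment.* Take $V=I$ and $W=(I+c\,pp^\top+a\,dd^\top)^2$, which gives a point of $\mathcal U$. The process $(\xi,\eta)$ is then white. The error $h^\top\xi+g^\top\eta$ has covariance $r^2h$ with $\xi$ and covariance $g$ with $\eta$, exactly as in the static model. It is therefore orthogonal to all sensor values, so it is optimal, and its variance is $\varphi(c)$. Finally, $d^\top u_t$ is independent of the sensors and has variance $(1+a)^2$. ∎

### A.2 Proof of Lemma 2

Let $d$ be any unit vector. When $S_i$ is revealed, let $\mathcal E$ be the span of $d$ and cells $1,\dots,i-1$. Then $\dim\mathcal E\le k(L+1)$. Hence the orthogonal complement of $\mathcal E+S_1\mathcal E+\dots+S_i\mathcal E$ contains a subspace of dimension $2m$, where $m=L+1$.

We use the classical construction of a spherical section of an ellipsoid. Diagonalize the quadratic form $S_i$ on this subspace, with eigenvalues $\lambda_1\le\dots\le\lambda_{2m}$. For each $l\le m$, the plane of eigenvectors $l$ and $m+l$ contains a unit vector on which the form equals $\lambda_m$. Take these $m$ vectors as cell $i$. On their span, the form $S_i$ is $\lambda_m$ times the identity.

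Now consider the completed frame under $S_i$. Every cell $j\ge i$ is $S_i$-orthogonal to $d$ and to all cells before $j$. Within cell $i$, the processes $\xi_i$ and $\eta_i$ are independent and white with equal variance. So $\alpha_i$ and $\beta_i$ are independent processes.

The family $(z,s_1,\dots,s_{i-1})$ depends only on $d^\top u$, the cells before $i$, and $\alpha_i$. The family $(s_i,\dots,s_k)$ depends only on $\beta_i$ and the cells after $i$. The two families are independent, so the second does not enter the optimal estimate. ∎

### A.3 Proof of Lemma 3

Write $(z(t),s(t))=\sum_{l=0}^LQ_lu_{t-l}$. Take the state $(u,r^0,\dots,r^L,o)$, with $r^l,o\in\mathbb R^{k+2}$ and the convention $r^{L+1}=0$:
$$\begin{aligned}
u_{t+1}&=w^u_t,\\
r^l_{t+1}&=r^{l+1}_t+MQ_lu_t+w^l_t,\\
o_{t+1}&=\operatorname{blkdiag}(MI_2,I_k)\,r^0_t+w^o_t,\\
y_t&=[\,0\;\;I_k\,]\,o_t+v_t .
\end{aligned}$$
For the open ladder, replace the last row of $C$ by zero. The matrix $A$ is nilpotent.

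The first two entries of $o_{t+2}$, divided by $M^2$, equal $z(t)$ up to a remainder. Each connected entry of $y_{t+2}$, divided by $M$, equals the corresponding $s_j(t)$ up to a remainder. These remainders are moving averages of the noise, of fixed length, with coefficients $O(1/M)$ uniformly over frames. The disconnected output is left unscaled. It is pure measurement noise and is independent of $u$.

Identify causal linear functions of the noise with their square-summable coefficient sequences, using the inner product induced by $\Sigma$. These inner products are uniformly equivalent on the prescribed compact set. Let $T_M$ map a square-summable sequence to the corresponding combination of present and past scaled outputs. Then $T_M\to T_\infty$ in operator norm.

The operator $T_\infty$ is bounded below, because under $\Sigma=I$ the limiting outputs are independent white sequences of variance $1$ or $2$. Hence the orthogonal projections $T_M(T_M^*T_M)^{-1}T_M^*$ converge in norm, uniformly. The steady-state KF is this projection. So the errors of the first two entries of $o$, divided by $M^2$, converge to the ladder errors.

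Every other state has variance $O(M^2)$, so its error coefficients have norm $O(M)$. Both $P$ and $\Gamma$ are quadratic in the error coefficients, and the stated limits follow.

Finally, observable pairs are dense, and $P$ and $\Gamma$ are jointly continuous in $(A,C,\Sigma)$ when $A$ is Schur. A small enough perturbation makes each plant observable and changes $P$ and $\Gamma$ by at most $1$ in norm on the compact set. ∎

### A.4 Proof of Theorem 1

*The adversary.* Fix $L$ and $\gamma$, and take the dimensions from Lemmas 2 and 3. The method then fixes $\delta$ and $\mathcal T$.

Since $P^0_{11}(I)=1$, monotonicity and homogeneity give $\langle\Gamma^0(S),S\rangle=\operatorname{Tr}P^0(S)\ge\lambda_{\min}(S)$. So $\|P^0\|$ and $\|\Gamma^0\|$ are bounded below on $\mathcal T$, uniformly over frames. Apply Lemma 3 on $\mathcal T\cup\mathcal U$. For all large $M$, the pair $M^4(P^0(S),\Gamma^0(S))$ satisfies (3) for every frame, either ladder and every $\Sigma\in\mathcal T$.

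Fix such an $M$. At call $i$, choose cell $i$ by Lemma 2 and report $M^4(P^0(S_i),\Gamma^0(S_i))$. At the end, all reports are admissible for both the shorted and the open plant. The method's output must therefore be correct for both.

*The bounds.* Take $\gamma=0$ and $L=\lceil(4\theta/\varepsilon)^2\rceil$. By (5), $\varphi_{\rm s}$ is nondecreasing. Lemmas 1 and 3 give, as $M\to\infty$,
$$M^{-4}J^*_{\rm o}\ge\varphi_{\rm o}(\theta)-o(1),\qquad M^{-4}J^*_{\rm s}\le(1+\varepsilon/4)^2\varphi_{\rm s}(\theta)+o(1).$$
We have $\varphi_{\rm o}(\theta)/\varphi_{\rm s}(\theta)=\tau^{-2}$ and $(1+\varepsilon/4)^{-2}>1-\varepsilon$. Since $\overline J\ge J^*_{\rm o}$ and $\underline J\le J^*_{\rm s}$, claim (i) follows for large $M$.

For (ii), use the shorted plant. Let $\Sigma\in\mathcal U$ attain $\varphi_{\rm o}(\theta)$ for the open ladder, as in Lemma 1. By Lemma 2, the ladder filter designed for $S_i$ does not use $s_k$. Its MSE under $S$ is therefore at least $\varphi_{\rm o}(\theta)$. Hence
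$$M^{-4}R(K(\Sigma_i))\ge\langle\Gamma^0(S_i),S\rangle-o(1)\ge\varphi_{\rm o}(\theta)-o(1).$$
Comparing with the bound on $J^*_{\rm s}$ proves (ii). ∎

### A.5 Proof of Theorem 2

The upper bound is (2). For the lower bound, define for each ladder
$$\Phi(a)=\gamma(1+a)^2+\varphi(c),\qquad c=\sqrt{\theta^2-a^2},\quad a\in[0,\theta].$$
By (5), $\varphi$ is concave as a function of $c^2$. For $\gamma>0$, the function $\Phi$ is thus continuous and strictly concave in $a^2$. Its derivative with respect to $a^2$ is
$$\gamma(1+1/a)-\varphi'(c)/(2c).\tag{6}$$
Denote the unique maximizers for the two ladders by $a_{\rm s}$ and $a_{\rm o}$.

*Step 1: choosing $\gamma$.* Since $(1+c)\chi'(c)=-\sinh\chi(c)$,
$$\varphi_{\rm s}'=\tanh(k\chi)-\frac{k\sinh\chi}{\cosh^2(k\chi)}\in(0,1),\qquad \varphi_{\rm o}'=\coth(k\chi)+\frac{k\sinh\chi}{\sinh^2(k\chi)}\ge\coth(k\chi).$$
Positivity of $\varphi'_{\rm s}$ follows from $\sinh(2k\chi)>2k\sinh\chi$.

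Choose $\gamma$ so that, for the shorted ladder, (6) vanishes at $c=\theta\sqrt\tau$. Then
$$a_{\rm s}=\theta\sqrt{1-\tau},\qquad 0<\gamma\le\frac1{2\theta\sqrt\tau}.$$
For the open ladder, $\varphi_{\rm o}'(c)/(2c)\ge\varphi_{\rm o}'(\theta)/(2\theta)\ge1/(2\theta\tau)$ by concavity. If $a_{\rm o}>0$, the left derivative at the maximizer is nonnegative, so $\gamma(1+1/a_{\rm o})\ge1/(2\theta\tau)$. In all cases $a_{\rm o}/(1+a_{\rm o})\le\sqrt\tau$. Consequently,
$$\Big(\frac{1+a_{\rm s}}{1+a_{\rm o}}\Big)^2\ge\kappa(1-\tau)(1-\sqrt\tau)^2\ge\kappa(1-\sqrt\tau)^3.\tag{7}$$

*Step 2: locating the DRKF variance.* Run the adversary of Appendix A.4 with this $\gamma$. Below, $o(1)$ denotes a term that becomes arbitrarily small, uniformly over frames, when first $L$ and then $M$ is taken large.

Let $\Sigma^*$ be any maximizer for either plant, and define $a,c$ from it as in Lemma 1. Lemmas 1 and 3 give
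$$\max\Phi-o(1)\le M^{-4}J^*\le\varphi(c)+P^0_{22}(S^*)+o(1)\le\Phi(a)+o(1).$$
Since $\Phi(a)\le\max\Phi$, every inequality is tight up to $o(1)$. Hence $a$ tends to the maximizer of $\Phi$, and $P^0_{22}(S^*)=\gamma(1+a)^2+o(1)$.

*Step 3: comparing the plants.* Let $v_{\rm s}(\Sigma)$ and $v_{\rm o}(\Sigma)$ be $M^{-4}$ times the KF error variance of the second entry of $o$ in the two plants. The returned pair is a sandwich for both plants, so
$$v_{\rm s}(\overline\Sigma)\ge\gamma(1+a_{\rm s})^2-o(1),\qquad v_{\rm o}(\underline\Sigma)\le\gamma(1+a_{\rm o})^2+o(1).$$
Removing a sensor cannot reduce a ladder's error. Lemma 3 thus gives $v_{\rm o}(\overline\Sigma)\ge v_{\rm s}(\overline\Sigma)-o(1)$. The width on the open plant is at least $v_{\rm o}(\overline\Sigma)/v_{\rm o}(\underline\Sigma)$, and (7) completes the proof. ∎

## Appendix B: Proofs of the Upper Bounds

We use exact reports until Appendix B.5. Two facts are needed repeatedly.

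For a stabilizing gain $K$, let $H_K$ stack the matrices $F^l[\,I-KC\;\;-K\,]$ for $l\ge0$. Then $\Gamma_K$ is the block-diagonal part of $H_K^\top H_K$. Let $H=H_{K(\Sigma)}$, and let $H'$ belong to any other stabilizing gain. An affine combination of the two estimates is a causal estimator with steady-state MSE $\|H+t(H'-H)\|_\Sigma^2$. Optimality of the KF makes $t=0$ a minimizer, so
$$\operatorname{Tr}[H\Sigma H'^\top]=\|H\|_\Sigma^2=f(\Sigma).\tag{8}$$

By [13, Thm. 1], $\mathcal B(W,\hat W)=\min_U\|W^{1/2}U-\hat W^{1/2}\|_F$ over orthogonal $U$. Each $\Sigma\in\mathcal U$ is therefore $(\hat\Sigma^{1/2}+\Delta)(\hat\Sigma^{1/2}+\Delta)^\top$ for a block-diagonal $\Delta$ with $\|\Delta_w\|_F\le\theta_w$ and $\|\Delta_v\|_F\le\theta_v$. For block-diagonal $X\succeq0$, the triangle inequality gives
$$\sqrt{\sigma_{\mathcal U}(X)}\le\sqrt{\langle X,\hat\Sigma\rangle}+\sqrt{\theta_w^2\|X_w\|+\theta_v^2\|X_v\|}.\tag{9}$$

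### B.1 Proof of Lemma 4

Let $H$ and $H'$ belong to the KFs for $\Sigma$ and $\Sigma+D$. By (8),
$$f(\Sigma+D)-f(\Sigma)=\|H'-H\|_\Sigma^2+\|H'\|_D^2\ge\tfrac1b\|H'-H\|_D^2+\|H'\|_D^2\ge\frac{\|H\|_D^2}{1+b}.$$
The last step uses the triangle and Cauchy–Schwarz inequalities. ∎

### B.2 Proof of Lemma 5

Write $\Lambda_j=\Lambda_{K_j}$ and $\bar\Lambda=\sum_j\mu_j\Lambda_j$. For any matrices $X_j$, put $\bar X=\bar\Lambda^{-1}\sum_j\mu_j\Lambda_jX_j$. Expanding $\sum_j\mu_j(X_j-\bar X)^\top\Lambda_j(X_j-\bar X)\succeq0$ gives
$$\bar X^\top\bar\Lambda\bar X\preceq\sum_j\mu_jX_j^\top\Lambda_jX_j .$$
With $X_j=(I-K_jC)A$, this reads $\bar F^\top\bar\Lambda\bar F\preceq\bar\Lambda-I$, where $\bar F=(I-\bar KC)A$. So $\bar F$ is Schur and $\Lambda_{\bar K}\preceq\bar\Lambda$. Taking $X_j=I-K_jC$ and then $X_j=K_j$ bounds the two blocks of $\Gamma_{\bar K}$. ∎

### B.3 Proof of Theorem 3

The inequality $R(\bar K)\le\overline J$ follows from Lemma 5. Every $\Sigma_j$ lies in $\hat\Sigma+\mathcal D$. Summing Lemma 4 over the steps gives
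$$G\le(1+b)f(\Sigma_{k+1}).\tag{10}$$

The point $D=0$ satisfies the cap $D\preceq b\Sigma_j$ strictly. By Slater's theorem, there is a block-diagonal multiplier $E_j\succeq0$ with
$$g_j=\tfrac1k\,\sigma_{\mathcal D}(\Gamma_j-E_j)+b\langle E_j,\Sigma_j\rangle,\qquad E_j(b\Sigma_j-D_j)=0 .$$
Both terms in $g_j$ are nonnegative.

Put $E'=\Sigma_j^{1/2}E_j\Sigma_j^{1/2}$ and $D'=\Sigma_j^{-1/2}D_j\Sigma_j^{-1/2}$. Then $\|E'\|\le\operatorname{Tr}E'\le g_j/b$. The range of $E'$ lies in the eigenspace of $D'$ for the eigenvalue $b$. On that eigenspace, the positive semidefinite matrix $I-(I+D')^{-1}$ equals $b/(1+b)$ times the identity. Therefore
$$E_j\preceq\frac{1+b}{b^2}\,g_j\,\big(\Sigma_j^{-1}-\Sigma_{j+1}^{-1}\big).$$

The harmonic–arithmetic mean inequality gives $\mu_jg_j\le G/k^2$. Let $\bar E=\sum_j\mu_jE_j$. Sublinearity of $\sigma_{\mathcal D}$, telescoping, and $\hat\Sigma\preceq\Sigma_j$ give, respectively,
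$$\sigma_{\mathcal D}(\bar\Gamma-\bar E)\le G,\qquad \bar E\preceq\frac{(1+b)G}{b^2k^2}\,\hat\Sigma^{-1},\qquad \langle\bar E,\hat\Sigma\rangle\le\frac G{bk}.\tag{11}$$

*Case (i).* Adding independent noise with covariance $D$ moves a law by at most $\sqrt{\operatorname{Tr}D}$ in Wasserstein distance. Hence $\hat\Sigma+\mathcal D\subset\mathcal U$. Now (10) and $\langle\Gamma_j,\hat\Sigma\rangle\le f(\Sigma_j)$ give $\underline J\le J^*$.

For $X\succeq0$ we have $\sigma_{\mathcal D}(X)=\theta_w^2\|X_w\|+\theta_v^2\|X_v\|$. In particular, $\sigma_{\mathcal D}(\hat\Sigma^{-1})=\rho^2$. With $q=\rho/k$ and $b=\sqrt2q$, the bounds (11) give
$$\sigma_{\mathcal D}(\bar\Gamma)\le\big[1+b+(1+1/b)^2q^2\big]\underline J=\big[q^2+2\sqrt2q+\tfrac32\big]\underline J\le(q+\sqrt2)^2\underline J .$$
Applying (9) to $\bar\Gamma$ proves the claim.

*Case (ii).* Here $\Sigma_{k+1}\in(1+t)\mathcal U$ for some $0\le t\le1/b$. By (10) and homogeneity, $G\le(1+b)^2J^*/b$. This is $\underline J\le J^*$.

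Since $\mathcal U\subset b\mathcal D$, (11) gives $\sigma_{\mathcal U}(\bar\Gamma-\bar E)\le bG$. By (9), (11) and the choice of $k$,
$$\sigma_{\mathcal U}(\bar E)\le\frac{2G}{bk}+\frac{4\rho^2G}{b^2k^2}\le\Big(\frac12+\frac49\Big)b^2G .$$
Hence $\overline J\le b(1+b)G=(1+b)^3\underline J$. ∎

### B.4 Proof of Theorem 4

Theorem 1 gives both lower bounds.

**(i)** Submit $I$, write $\Gamma=\Gamma(I)$, and set $\overline J=\sigma_{\mathcal U}(\Gamma)$. Let $\Sigma\in\mathcal U$ attain this maximum. By (8) at the covariance $I$ and Cauchy–Schwarz,
$$(\operatorname{Tr}\Gamma)^2\le\langle\Gamma,\Sigma^{-1}\rangle f(\Sigma).$$
Since $I\preceq\Sigma\preceq\kappa I$, the Kantorovich inequality gives
$$\langle\Gamma,\Sigma\rangle\langle\Gamma,\Sigma^{-1}\rangle\le\frac{(\kappa+1)^2}{4\kappa}(\operatorname{Tr}\Gamma)^2 .$$
Thus $\underline J=4\kappa(\kappa+1)^{-2}\overline J$ satisfies $\underline J\le f(\Sigma)\le J^*$.

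**(ii)** Fix an integer $b\ge1$, keep $V=I$, and start from $W_1=I$. Write $f_j=f(\Sigma_j)$. At call $j$, form
$$X_j=W_j^{1/2}\,\Gamma(\Sigma_j)_w\,W_j^{1/2},\qquad e_j=\|X_j\|>0 .$$
Let $\Pi_j$ project onto $\min\{b,n_x\}$ leading eigenvectors of $X_j$, and let $\pi_j$ be the first of these unit vectors. Set $W_{j+1}=W_j^{1/2}(I+b\Pi_j)W_j^{1/2}$.

The total added trace is at most $kb^2(1+b)^k$. For large $\theta$, all of $\Sigma_1,\dots,\Sigma_{k+1}$ therefore lie in $\mathcal U$. Since $\operatorname{Tr}X_j\le f_j$,
$$X_j\preceq\frac{f_j}bI+e_j\Pi_j\preceq\frac{f_j}b(I+b\Pi_j).\tag{12}$$

We claim that
$$4\sum_{j=1}^ke_j\le c_b\,f_{k+1},\qquad c_b=\Big(\sqrt{1+k/\sqrt b}+2k^{3/2}/\sqrt b\Big)^2.\tag{13}$$

To prove this, put $D_0=I$ and $D_j=\Sigma_{j+1}-\Sigma_j$. For $1\le i\le k+1$, define
$$B_i=[\,D_0^{1/2},\dots,D_{i-1}^{1/2},0,\dots,0\,],\qquad Z_i=H_{K(\Sigma_i)}B_i,$$
where $B_i$ has $k+1$ blocks, and let $Z_0=0$. Then $B_iB_j^\top=\Sigma_{\min(i,j)}$, and (8) gives $\langle Z_i,Z_j\rangle=f_{\min(i,j)}$. The increments $Z_i-Z_{i-1}$ are thus orthogonal. Consequently,
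$$Z=\sum_{i=1}^{k+1}(-1)^i(Z_i-Z_{i-1})=2\sum_{i=1}^k(-1)^iZ_i+(-1)^{k+1}Z_{k+1}$$
satisfies $\|Z\|_F^2=f_{k+1}$.

Pad $\pi_j$ with zeros in the measurement block, and let $\psi_j=B_j^\top\Sigma_j^{-1/2}\pi_j$. This is a unit vector, and $\|Z_j\psi_j\|^2=e_j$. The cross terms are small:

- For $i>j$, we have $bW_j^{1/2}\pi_j\pi_j^\top W_j^{1/2}\preceq W_i$. Hence $\|Z_i\psi_j\|^2\le f_i/b$.
- For $i<j$, put $\zeta=W_i^{1/2}W_j^{-1/2}\pi_j$. Since $W_{i+1}\preceq W_j$, we have $\zeta^\top(I+b\Pi_i)\zeta\le1$. By (12), $\|Z_i\psi_j\|^2=\zeta^\top X_i\zeta\le f_i/b$. Also $|\psi_i^\top\psi_j|=|\pi_i^\top\zeta|\le b^{-1/2}$.

It follows that
$$\|Z\psi_j\|\ge2\sqrt{e_j}-2k\sqrt{f_{k+1}/b},\qquad \sum_{j=1}^k\|Z\psi_j\|^2\le(1+k/\sqrt b)f_{k+1}.$$
The triangle inequality in $\mathbb R^k$ now gives (13).

Set $\underline J=\max\{4\sum_je_j/c_b,\ f_1,\dots,f_k\}$. This uses only $k$ calls, and $\underline J\le J^*$ by (13). Choose weights $\mu_j\propto1/e_j$, so that $\mu_je_j\le\sum_ie_i/k^2$. Let $\bar\Gamma=\sum_j\mu_j\Gamma(\Sigma_j)$ and $\overline J=\sigma_{\mathcal U}(\bar\Gamma)$. Then $\overline J\ge J^*$ by Lemma 5.

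The first inequality in (12) implies
$$\Gamma(\Sigma_j)_w\preceq\frac{f_j}bI+(1+1/b)\,e_j\,\big(W_j^{-1}-W_{j+1}^{-1}\big).$$
Averaging, telescoping and applying (9) give
$$\frac{\overline J}{\underline J}\le\Bigg(1+\theta\sqrt{\frac1b+\frac{(1+1/b)c_b}{4k^2}}\Bigg)^2 .$$
Divide by $\theta^2$, let $\theta\to\infty$, and then let $b\to\infty$, so that $c_b\to1$. ∎

### B.5 Inexact Reports

Let $\delta\le1/2$. Replace a report $\tilde\Gamma$ by its symmetric block-diagonal part, and set $\Gamma'=\tilde\Gamma+2\delta\|\tilde\Gamma_w\|I$. By (3),
$$\Gamma(\Sigma)\preceq\Gamma'\preceq\Gamma(\Sigma)+4\delta\|\Gamma(\Sigma)_w\|I .$$
Run each procedure above with $\Gamma'$ in place of $\Gamma(\Sigma)$, and with $\langle\Gamma',\Sigma\rangle$ in place of $f(\Sigma)$.

The bounds on $\overline J/\underline J$ use only that these matrices are positive semidefinite, so they are unchanged. The inequality $\overline J\ge J^*$ persists because $\Gamma'\succeq\Gamma(\Sigma)$.

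All submitted covariances lie in a compact set determined by the known data, and on that set $\|\Gamma(\Sigma)_w\|=O(J^*)$. Each quantity entering $\underline J$ therefore exceeds its counterpart for the true sensitivity, at the same $\Sigma_j$, $D_j$ and $\pi_j$, by at most $O(\delta)J^*$. The same proofs give $\underline J\le(1+O(\delta))J^*$, with a constant known to the method and independent of $(A,C)$. Dividing $\underline J$ by this factor restores validity. Since the method may choose $\delta$ as small as it likes in each dimension, the stated bounds on $\omega_k$ follow. ∎
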